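# The Critical Noise Exponent for Predefined-time Stabilization of Stochastic Power-integrator Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predefined-time designs for stochastic strict-feedback systems assume that each diffusion term has a known bound and vanishes fast enough at the origin. This paper asks whether these assumptions are necessary. Consider a chain of $n$ power integrators with powers $q_k\ge1$ and one noise term $\sigma|x_i|^\gamma dw$, $\gamma\ge1/2$, in an equation $i\ge2$. We show that the critical exponent is $\min\{q_{i-1}/2,\,1-1/(2s_i)\}$, where $s_i=1+q_i+\dots+q_i\cdots q_{n-1}$. Above it, continuous feedback achieves any prescribed bound on the mean settling time. Below it, no continuous feedback stabilizes the chain, even asymptotically. The value $\gamma=q_{i-1}/2$ is left open when it is the critical one. For strict-feedback systems whose other terms obey the usual bounds, we also show that a single feedback achieves the prescribed bound for every continuous first diffusion term that is locally $O(|x_1|^{1/2})$, whatever its intensity.

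## 1. Introduction

A stochastic system is predefined-time stabilizable if feedback can bring its mean settling time below any given number, uniformly in the initial state. Zhang and Xu [1] introduced this notion, building on stochastic finite-time stability [2]. They designed controllers for high-order strict-feedback systems
$$dx_k=\big(h_k\lceil x_{k+1}\rfloor^{q_k}+f_k(x)\big)dt+g_k(x)\,dw,\qquad 1\le k\le n,\quad x_{n+1}=u. \tag{1}$$
Like the finite-time designs [3,4], theirs needs a known bound on every $g_k$, and this bound must vanish to a certain order at the origin. The restriction is easiest to read on a chain with one noise term,
$$dx_k=\lceil x_{k+1}\rfloor^{q_k}dt\quad(k\ne i),\qquad dx_i=\lceil x_{i+1}\rfloor^{q_i}dt+\sigma|x_i|^\gamma dw. \tag{2}$$
Put $s_n=1$ and $s_k=1+q_ks_{k+1}$. Assumption 3.1 of [1] then forces
$$\gamma>1-\frac1{2s_i}. \tag{3}$$
It is natural to ask whether (3) is a limit of the system or only of the design.

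To our knowledge, this question has not been studied. The Lyapunov criteria of [5] let noise help finite-time convergence. Prescribed-time mean-square stabilization is obtained in [6] with time-varying gains, and unknown noise covariance is treated in [7] without a settling-time bound. Non-attainability of the origin is proved in [8] for the uncontrolled equation $\ddot x=|x|^\gamma\dot w$, $\gamma>1/2$. None of these works identifies the exponents for which stabilization is possible.

The contributions of this paper are the following.

1. **The critical exponent.** For (2) with $i\ge2$ and $\gamma\ge1/2$, the threshold for continuous feedback is
$$\gamma_i^*=\min\Big\{\frac{q_{i-1}}2,\ 1-\frac1{2s_i}\Big\};$$
see Theorem 4.1. Thus (3) is necessary and sufficient if $q_{i-1}>2-1/s_i$, and it is not necessary if $q_{i-1}<2-1/s_i$. Only the value $\gamma=\gamma_i^*=q_{i-1}/2$ remains undecided.

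2. **Unknown noise in the first equation.** If the other terms of (1) obey the bounds of [1], one controller works for all continuous $g_1$ that are locally $O(|x_1|^{1/2})$; see Theorem 3.1. The bound on the mean settling time does not depend on $g_1$.

Several earlier ideas are used. We add integrators by homogeneous domination as in [9], select feedbacks by partitions of unity as in [10], and use small powers as Lyapunov functions as in [11]. The number $q_{i-1}/2$ comes from the cotangent that decides recurrence of Kemperman's oscillating random walk [12,13].

Section 2 gives a Lyapunov-type theorem for nonsmooth functions. Section 3 treats unknown noise in the first equation, and Section 4 finds the critical exponent. Section 5 gives two examples and Section 6 concludes. The technical constructions are in the Appendix.

*Notation.* $w$ is a scalar Wiener process, $\mathcal L$ is the generator, $\lceil a\rfloor^b=\operatorname{sign}(a)|a|^b$ and $\bar x_k=(x_1,\dots,x_k)$. Throughout, $q_k\ge1$ and $\sigma>0$. Given positive weights $r_k$, a function $F$ has *degree* $d$ if $F(t^{r_1}x_1,t^{r_2}x_2,\dots)=t^dF(x)$ for $t>0$. It has degree $d$ *near the origin* if it agrees there with such a function. For any group of coordinates, $\|\cdot\|$ is a positive definite function of degree one that is smooth off the origin. Positive constants $c,C$ may change from line to line.

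We fix two smooth functions. The cutoff $\chi$ is nonincreasing, equals $1$ on $[0,1]$ and vanishes on $[2,\infty]$. The function $\Phi$ satisfies $\Phi(t)=1$ for $t\le\frac12$, $\Phi(t)=t$ for $t\ge\frac32$, and $\Phi''>0$ in between.

## 2. Predefined-time stabilization with nonsmooth Lyapunov functions

A *feedback* is a continuous function $u(x)$ with $u(0)=0$. All closed-loop coefficients are continuous, so weak solutions exist up to explosion. Let $T$ be the first time at which a solution is at the origin.

**Definition 2.1** (cf. [1]). A feedback *achieves the bound* $\alpha$ if the origin is stable in probability and every weak solution, from every initial state, is global, satisfies $\mathbb ET\le\alpha$ and stays at the origin after $T$. A system is *predefined-time stabilizable* if every $\alpha>0$ is achieved by some feedback.

**Assumption 2.1.** In (1), $f_k$ and $g_k$ are continuous and $0<\underline h\le h_k\le\overline h$. There are weights with $r_{n+1}>0$ and $r_k=1+q_kr_{k+1}$, and continuous functions $\varphi_k\ge0$, such that
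$$|f_k|\le\bar f_k:=\varphi_k(\bar x_k)\|\bar x_k\|^{r_k-1}\quad(k\ge1),\qquad |g_k|\le\bar g_k:=\varphi_k(\bar x_k)\|\bar x_k\|^{r_k-1/2}\quad(k\ge2).$$

**Assumption 2.2.** On each compact set, $g_1(x)^2\le C|x_1|$ for some $C$, which need not be known.

**Remark 2.1.** Assumptions 3.1 and 3.2 of [1] imply these two, after the weights of [1] are divided by $-\kappa$. We do not consider exponents below $1/2$, for which even $dy=|y|^\gamma dw$ has solutions that leave zero.

We work in two settings.

**Setting I.** The system is (1), under Assumptions 2.1 and 2.2. Put $i=1$, $y=x_1$, $m=2$ and $\mathcal A=\partial_y^2$. A continuous function is *regular* if it is smooth on each closed side $\{\pm y\ge0\}$ of its domain.

**Setting II.** The system is (2), with $i\ge2$, $\frac12\le\gamma<1$ and $\sigma=\sqrt2$. Put $v=x_{i-1}$, $y=x_i$, $q=q_{i-1}$ and $m=q+2-2\gamma>1$. Then $\mathcal L=\mathcal S_n+|y|^q\mathcal A$, where
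$$\mathcal A=\operatorname{sign}(y)\partial_v+|y|^{2-m}\partial_y^2,\qquad \mathcal S_k=\sum_{j\le k,\ j\ne i-1}\lceil x_{j+1}\rfloor^{q_j}\partial_j .$$
A continuous function $F$ is *regular* if it is smooth for $y\neq0$, is $C^1$ on each closed side, and $|y|^{1-\varepsilon}F_{yy}$ is locally bounded for some $\varepsilon\in(0,1)$. In particular, $|y|^q\mathcal AF\to0$ as $y\to0$.

**Lemma 2.1.** Let $F$ be regular on an open set. On $\{y=0\}$, define $\mathcal LF$ as the mean of its two one-sided limits. Then $F(x(t))-\int_0^t\mathcal LF\,ds$, stopped on leaving a compact subset, is a martingale.

**Proof.** Mollify $F$ at scale $\delta$ with a kernel that is even in $y$. The jump of $F_y$ contributes $O(|y|/\delta)$ to the generator, and only for $|y|\le\delta$. This term is bounded and tends to zero at every point. In Setting II, the rest of $F_{yy}$ contributes $O(|y|\max\{|y|,\delta\}^{\varepsilon-1})$, which is also bounded. Hence the generator of the mollified function converges boundedly to $\mathcal LF$. Pass to the limit in Itô's formula. ∎

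In the rest of this section, Setting II is used with $m<2$ and with weights satisfying
$$r_{i-1}=mr_i,\qquad r_k=1+q_kr_{k+1}\quad(k\ne i-1),\qquad \mu:=(2-2\gamma)r_i>1. \tag{4}$$
Then $\mathcal S_k$ lowers degrees by $1$, and $|y|^q\mathcal A$ lowers them by $\mu$.

Fix $p>1$, and put $\lambda=r_i/p$ and $\beta(s)=s^{1-1/(2p)}+s^2$.

**Definition 2.2.** A *gauge* on $\mathbb R^k$ is a continuous, positive definite, radially unbounded function $W$ of degree $p$ near the origin. A *smooth gauge* is smooth off the origin. An *$\mathcal A$-gauge*, defined for $k\ge i$, is regular off the origin and satisfies
$$|y|\le CW^\lambda,\qquad |W_y|\le CW^{1-\lambda},\qquad \mathcal AW\le-cW^{1-m\lambda}\qquad(y\ne0), \tag{5}$$
everywhere in Setting I and near the origin in Setting II.

Write $\xi=\bar x_k$ and $z=x_{k+1}$. We use three pairs of expressions $H_kW(\xi,z)$ and $H_k^0W(\xi,z)$.

- For the noise-free chain, with smooth gauges and $r_j=1+q_jr_{j+1}$, let
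$$H_kW=H_k^0W=\sum_{j\le k}\lceil x_{j+1}\rfloor^{q_j}\partial_jW.$$
- In Setting I, with $\mathcal A$-gauges, let
$$H_kW=\sum_{j\le k}\Big(\max_{h\in\{\underline h,\overline h\}}h\lceil x_{j+1}\rfloor^{q_j}\partial_jW+\bar f_j|\partial_jW|\Big)+\frac12\sum_{j,l=2}^k\bar g_j\bar g_l|\partial_{jl}W|+\frac{\big(\sum_{j=2}^k\bar g_j|\partial_{1j}W|\big)^2}{2|\partial_{11}W|}.$$
To obtain $H_k^0$, replace each $\varphi_j$ by $\varphi_j(0)+1$.
- In Setting II, with $\mathcal A$-gauges and a constant $M>0$, let
$$H_kW=\mathcal S_kW+|y|^q\mathcal AW,\qquad H_k^0W=\mathcal S_kW+MW^{(\mu-1)/p}|y|^q\mathcal AW.$$

On $\{y=0\}$ we take the larger one-sided limit, so these expressions are upper semicontinuous. For $\xi$ near the origin, $H_kW\le H_k^0W$, and $H_k^0W$ has degree $p-1$ in $(\xi,z)$.

In both settings $\mathcal LW\le H_nW(x,u)$. In Setting I this holds because $\partial_{11}W<0$, so that for all real $g_1$ and $b$,
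$$\tfrac12g_1^2\,\partial_{11}W+g_1b\le \frac{b^2}{2|\partial_{11}W|}.$$
This is how $g_1$ drops out of the design.

**Definition 2.3.** A gauge $W$ of the appropriate kind is a *certificate* with constant $K>0$ if

- (C1) every $\xi\ne0$ admits $z$ with $H_kW(\xi,z)<-K\beta(W(\xi))$;
- (C2) every $\xi\neq0$ near the origin admits $z$ with $H_k^0W(\xi,z)<0$.

A *law* for $W$ is a function $z=\psi(\xi)$ that realizes both inequalities, is smooth off the origin, and has degree $r_{k+1}$ near the origin.

**Lemma 2.2.** Every certificate $W$ on $\mathbb R^k$ has a law. If $k<n$ and $\psi$ is any law, the gauge $W^+$ of Proposition 7.2 is a certificate on $\mathbb R^{k+1}$ with the same constants.

**Proof.** For fixed $\xi$, each expression is a maximum of monotone functions of $z$. The admissible $z$ therefore form an interval. An admissible $z$ also remains admissible at nearby points.

A partition of unity on a small sphere, followed by dilation, now gives a homogeneous $\psi$ with $H_k^0W(\xi,\psi)\le-cW^{1-1/p}$. Since $\beta(s)=o(s^{1-1/p})$ as $s\to0$, it also realizes (C1) near the origin. A second partition of unity extends it to a law.

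Off the graph of $\psi$ we have $\partial_{k+1}W^+\neq0$, so a large $x_{k+2}$ of the opposite sign gives (C1) and (C2). On the graph, $W^+-W$ vanishes to fourth order. There $H_{k+1}W^+=H_kW(\xi,\psi(\xi))$, and likewise for $H^0$. ∎

**Theorem 2.1.** In Setting I or II, a law $u$ for a certificate $W$ on $\mathbb R^n$ achieves the bound $(2p+1)/K$.

**Proof.** Let $W^\rho$ be the function of Proposition 7.1, with $\rho$ small. It is regular on all of $\mathbb R^n$. Where $W>2\Lambda\rho$ it equals $W$, so $\mathcal LW^\rho\le0$. On $\{W\le2\Lambda\rho\}$ the functions $W^\rho$ are dilates of one another, and they satisfy (5). Homogeneity and local boundedness give
$$\mathcal LW^\rho\le H_n^0W^\rho(x,u(x))\le C\rho^{1-1/p}$$
on this set.

Apply Lemma 2.1 and let $\rho\to0$. Since $W^\rho\to W$ uniformly, $W(x(t))$ stopped on leaving any ball is a nonnegative supermartingale. This gives non-explosion, stability in probability and absorption at the origin.

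The time estimate follows the argument of [1, Theorem 2.1]. The function $\int_0^{W}ds/(K\beta(s))$ is concave in $W$ and is at most $(2p+1)/K$. Its generator is at most $-1$ off the origin. Apply Lemma 2.1 on $\{1/j\le W\le j\}$ and let $j\to\infty$. ∎

## 3. Controller design for unknown noise in the first equation

**Theorem 3.1.** Let $\alpha>0$. There is a feedback, smooth off the origin and depending only on $\alpha$, $q_k$, $r_k$, $\varphi_k$, $\underline h$ and $\overline h$, that achieves the bound $\alpha$ for every system (1) satisfying Assumptions 2.1 and 2.2 with these data.

**Proof.** Choose $1<p<r_1$ and $K=(2p+1)/\alpha$. Then $\lambda>1$. The function $W=|y|^{1/\lambda}$ satisfies
$$|W_y|=\lambda^{-1}W^{1-\lambda},\qquad W_{yy}=-(\lambda-1)\lambda^{-2}W^{1-2\lambda},$$
so it is an $\mathcal A$-gauge on $\mathbb R$. It is a certificate because $W_y\ne0$ for $y\neq0$. Repeated use of Lemma 2.2 gives a certificate on $\mathbb R^n$ and a law for it. Neither involves $g_1$. Theorem 2.1 completes the proof. ∎

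In particular, (2) with $i=1$ is predefined-time stabilizable for every $\gamma\ge1/2$, by feedbacks that depend on neither $\sigma$ nor $\gamma$.

## 4. The critical exponent

**Theorem 4.1.** Consider (2) with $2\le i\le n$ and $\gamma\ge1/2$.

**(a)** If $\gamma>\gamma_i^*$, the system is predefined-time stabilizable. The feedbacks can be chosen smooth off the origin, with pathwise unique closed-loop solutions.

**(b)** Suppose that $\gamma<q_{i-1}/2$ and $\gamma\le1-1/(2s_i)$. For every feedback there is a neighborhood $O$ of the origin with the following property. Almost surely, a solution starting in $O$ with $(x_{i-1},x_i)\ne0$ stays bounded away from the origin until it first leaves $O$. Hence no feedback makes the origin both stable in probability and almost surely attractive, even locally.

**Remark 4.1.** The following picture explains $q_{i-1}/2$; it is not used in the proof. When (3) fails, the noise moves $y$ faster than the control can follow. The control only sets the sign and the rate of the excursions of $y$. An excursion exceeds height $h$ at a rate proportional to $1/h$, and it then moves $v$ by about $h^m$. So $v$ is steered by one-sided jumps of tail index $a=1/m$, which may overshoot zero. Their mean effect on $\log|v|$ has the sign of the classical integral
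$$\int_0^\infty\log|1-s|\,s^{-1-a}ds=\frac\pi a\cot\pi a\qquad(0<a<1); \tag{6}$$
see [13, Lemma 5.2]. This is negative exactly when $m<2$, that is, when $\gamma>q_{i-1}/2$.

We begin with a rescaling. Let $\tilde x_k(t)=c_kx_k(t/\tau)$, where $c_k=\tau c_{k+1}^{q_k}>0$. Then $\tilde x$ solves (2) with $\sigma$ replaced by $\sigma c_i^{1-\gamma}\tau^{-1/2}$, and settling times are multiplied by $\tau$. Both $\tau$ and $c_i$ are free. For $\gamma<1$ we may therefore take $\sigma=\sqrt2$, and in (a) it suffices to achieve one finite bound.

### Proof of Theorem 4.1(a)

Suppose that a feedback is smooth off the origin and achieves some bound. Off the origin the drift is locally Lipschitz, and the only diffusion coefficient is a locally $\frac12$-Hölder function of its own coordinate. The Yamada–Watanabe argument [14] gives pathwise uniqueness up to $T$, and absorption gives it afterwards. It remains to construct the feedback.

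If (3) holds, choose $r_{n+1}>0$ so small that $\gamma r_i\ge r_i-\frac12$, and apply Theorem 3.1. Otherwise $q/2<\gamma<1$, and we are in Setting II with $1<m<2$. Take $p=2$. Choose the weights (4) with $r_{n+1}$ so large that Proposition 7.3 applies to $\theta=4/r_{i-1}$. The resulting function $B(v,y)$ has degree $2$ and satisfies (5).

By Lemma 2.2 and Theorem 2.1, it suffices to find a certificate on $\mathbb R^i$. Write $x'=\bar x_{i-2}$ and $z=x_{i+1}$.

**Step 1: a function for large states.** Apply Lemma 2.2 to the noise-free chain, starting from $|x_1|^{2/r_1}$ with $K=1$. For this step only, give $y$ the weight $(r_{i-1}-1)/q$. We obtain a smooth certificate $U(x')$, a law $\psi(x')$, and the next certificate $U^+(x',v)$. Put $e=v-\psi(x')$. If $i=2$, take $U^+=|v|^{2/r_1}$ and $e=v$.

The derivative $\partial_vU^+$ has the sign of $e$. Choose a law for $U^+$ of the form $-\kappa\,\partial_vU^+$ with $\kappa(x',v)>0$. This is possible because the admissible values of $\kappa$ form a nonempty interval, so the partitions of unity in Lemma 2.2 apply to $\kappa$. Let $V(x',v,y)$ be the next gauge. On $\{y=0\}$, the derivative $V_y$ has the sign of $e$.

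From now on, $H_i$ refers to Setting II. Wherever $V_y=0$ we also have $V_{yy}=0$, so $V$ still satisfies (C1).

At $y=z=0$, both $H_i$ and $H_i^0$ reduce to $\mathcal S_{i-2}$. If also $e=0$, then $V$ and $U$ have the same first derivatives. By homogeneity there is a cone
$$D=\{y=0,\ x'\ne0,\ |e|\le\vartheta\|x'\|^{r_{i-1}}\},\qquad\vartheta>0,$$
on which, near the origin,
$$\mathcal S_{i-2}U\le-c\|x'\|,\qquad \mathcal S_{i-2}V\le-c\|x'\|. \tag{7}$$
If $i=2$, let $D$ be empty.

**Step 2: a function for small states.** In this step $U$ and $\psi$ denote their homogeneous extensions. We construct an $\mathcal A$-gauge $P$ of degree $2$ such that
$$\mathcal S_{i-2}P<0\ \text{ on }D,\qquad e\,P_y(x',v,0\pm)>0\ \text{ at all other nonzero points of }\{y=0\}. \tag{8}$$
If $i=2$, take $P=B$. Otherwise use Proposition 7.1 to define, for $x'\ne0$,
$$P_1=U(x')+\eta B^\rho(e,y),\qquad \rho=\delta\|x'\|^2 .$$
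Choose $\delta$ so small that $B(e,0)>2\Lambda\rho$ outside $D$. This gives the second part of (8) for $P_1$. Then choose $\eta$ so small that (7) gives the first part. Since $\mathcal A$ commutes with translations in $v$, we have $\mathcal AP_1\le-c$ on the unit sphere.

To remove the singularity at $x'=0$, put
$$P=\chi_*\,\eta B(v,y)+(1-\chi_*)P_1,\qquad \chi_*=\chi\Big(\frac{\|x'\|}{\delta'\|(v,y)\|}\Big).$$
For small $\delta'$, the support of $\chi_*$ misses $D$, and $B^\rho(e,y)=B(e,y)$ on it. Normalize $\|(v,y)\|=1$ there. As $\delta'\to0$, the difference $P_1-\eta B(v,y)$ and its $y$-derivative tend to zero uniformly, while $\partial_y\chi_*$ and $\mathcal A\chi_*$ stay bounded. So for small $\delta'$, both $\mathcal AP\le-c$ and (8) hold. Homogeneity gives (5).

Consider the points of the unit sphere that admit $z$ with $\mathcal S_iP<0$. They form an open set, which contains $\{y=0\}$ by (8). On its complement $|y|\ge c$, so $z=0$ gives $H_i^0P<0$ once $M$ is large. Thus $P$ satisfies (C2). As in Lemma 2.2, it then satisfies (C1) with $K=1$ on a small punctured closed ball $\Omega\setminus\{0\}$.

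**Step 3: gluing.** Shrink $\Omega$ so that all the preceding statements near the origin hold in it. Put $\hat V=V+1$ and $\hat P=AP$, with $A\ge1$ so large that $\hat P>\hat V+1$ near $\partial\Omega$. For $0<\varepsilon<1$, let $W=\hat V$ outside $\Omega$. In $\Omega$, let $W$ be the smoothed minimum
$$W=\hat V+\varepsilon-\varepsilon\Phi(t),\qquad t=1+(\hat V-\hat P)/\varepsilon .$$
Then $W$ is an $\mathcal A$-gauge, equals $\hat P$ near the origin, and satisfies (C2). In $\Omega$,
$$H_iW=\Phi'(t)H_i\hat P+(1-\Phi'(t))H_i\hat V-\varepsilon^{-1}\Phi''(t)|y|^{2\gamma}(\hat V_y-\hat P_y)^2. \tag{9}$$

Regard $t\in[\frac12,\frac32]$ as an independent variable. Let $\xi$ range over the compact set $\Omega\cap\{|\hat V-\hat P|\le\frac12\}$, which does not contain the origin. For each $(\xi,t)$, some $z$ and $\varepsilon$ make the right side of (9) negative:

- If $t=\frac12$ or $t=\frac32$, use (C1) for $V$ or for $P$.
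- If $y=0$, take $z=0$ on $D$ and a large $z$ with the sign of $-e$ elsewhere. Both $H_i\hat P$ and $H_i\hat V$ are then negative.
- In the remaining case $y\ne0$ and $\Phi''(t)>0$. If $\hat V_y\ne\hat P_y$, take $\varepsilon$ small. If $\hat V_y=\hat P_y\ne0$, take $z$ large with the opposite sign. If both derivatives vanish, (C1) makes the first two terms negative.

Negativity persists for nearby $(\xi,t)$ and for smaller $\varepsilon$. By compactness, one $\varepsilon$ works throughout. Hence every $\xi\ne0$ admits $z$ with $H_iW<0$.

Finally, (C1) holds for $W$ with some $K>0$. Near the origin this follows from Step 2. Near infinity it follows from $\beta(V+1)\le4\beta(V)$ for $V\ge1$. On the remaining compact set it follows from upper semicontinuity. So $W$ is a certificate. ∎

### Proof of Theorem 4.1(b)

We are in Setting II with $m>2$. Choose $\varepsilon\in(0,1)$ with $a:=(1+\varepsilon)/m<\frac12$. We now use the weights
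$$r_i=\frac1{2-2\gamma},\qquad r_{i-1}=mr_i=1+qr_i,\qquad r_{k+1}=\frac{r_k-1}{q_k},$$
stopping at the first index $l\ge i$ with $r_l\le1$. The hypothesis on $\gamma$ says that $r_i\le s_i$. Hence $r_k\le s_k$ for $i\le k\le l$, and $l\le n$. Put
$$d=(1+\varepsilon)r_i=ar_{i-1},\qquad \nu_k=\|(x_i,\dots,x_k)\|,\qquad N_k=|v|^{1/r_{i-1}}+\nu_k .$$
Note that $d>1$, and $d>r_k$ for $i\le k\le l$. Let $\mathcal L_k$ be the generator of the equations for $v,x_i,\dots,x_k$ with $x_{k+1}$ replaced by zero. It lowers degrees by one.

We claim that for $i\le k\le l$ there is a regular $C^1$ function $\ell_k(v,x_i,\dots,x_k)$ on $\{N_k>0\}$ such that $\ell_k-\log N_k$ has degree zero and
$$\mathcal L_k\ell_k\ge c\,\nu_k^{d-1}N_k^{-d},\qquad |\partial_k\ell_k|\le C\nu_k^{d-r_k}N_k^{-d}. \tag{10}$$

**Step 1: the case $k=i$.** Take $\ell_i=F/r_{i-1}$, with $F$ from Proposition 7.4. By (15), $\mathcal L_i\ell_i=\varepsilon|y|^{-1/r_i}\,y\,\partial_y\ell_i$. By Proposition 7.4, $y\,\partial_y\ell_i$ is comparable to $(\nu_i/N_i)^d$. This gives (10).

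**Step 2: the inductive step where $x_{k+1}$ is relatively small.** Assume the claim for some $k<l$, so that $r_k>1$. Write $z=x_{k+1}$, $\zeta=|z|^{1/r_{k+1}}$, $\nu=\nu_k$ and $N=N_k$. Then $\mathcal L_{k+1}=\mathcal L_k+\operatorname{sign}(z)\zeta^{r_k-1}\partial_k$. By (10) and Young's inequality,
$$\mathcal L_{k+1}\ell_k\ge N^{-d}\big(c_1\nu^{d-1}-C_1\zeta^{d-1}\big). \tag{11}$$
For $0<\eta<1$, put
$$Q=\operatorname{sign}(z)\,\zeta^{d-r_k}x_k\Big(1-\chi\Big(\frac\zeta{\eta\nu}\Big)\Big).$$
As a function of $(x_i,\dots,x_{k+1})$, it has degree $d$ and is smooth off the origin. Hence it is $C^1$, with $Q_{yy}=O(|y|^{\varepsilon-1})$. We have $\mathcal L_{k+1}Q=\zeta^{d-1}$ where $\zeta\ge2\eta\nu$, and $|\mathcal L_{k+1}Q|\le C\eta^{d-r_k}\nu^{d-1}$ elsewhere. Therefore
$$\mathcal L_{k+1}Q\ge\zeta^{d-1}-C\eta^{d-r_k}\nu^{d-1}, \tag{12}$$
with $C$ independent of $\eta$.

Let $M\ge2/\eta$. On $\{N\ge M\zeta,\ N>0\}$, define $E=\ell_k+2C_1|v|^{-a}Q$. On the support of $Q$ we have $\nu\le N/(\eta M)$, so $N^{-d}\le|v|^{-a}\le2^dN^{-d}$. There, differentiating $|v|^{-a}$ contributes to $\mathcal L_{k+1}E$ a term of size at most
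$$C(\eta M)^{-r_{i-1}}(\nu+\zeta)^{d-1}N^{-d}.$$
Off the support of $Q$ we have $\zeta\le\eta\nu$. Choose first $\eta$ small and then $M$ large. By (11) and (12),
$$\mathcal L_{k+1}E\ge c(\nu+\zeta)^{d-1}N^{-d}.$$
Also $|\partial_zE|\le C(\nu+\zeta)^{d-r_{k+1}}N^{-d}$, by homogeneity of $Q$. So $E$ satisfies (10) for $k+1$ on its domain.

**Step 3: the remaining region.** For $z\ne0$, put
$$J=\log\zeta+C_0+\delta\operatorname{sign}(z)\,x_k\zeta^{-r_k},\qquad\text{so that}\quad \mathcal L_{k+1}J=\delta/\zeta>0 .$$
The function $E-\log N$ is bounded. We can therefore choose, in this order:

- $C_0$ such that $E<\log\zeta+C_0-2$ for $M\zeta\le N\le2M\zeta$;
- $M'>2M$ such that $E>\log\zeta+C_0+2$ for $N\ge M'\zeta$;
- $\delta>0$ such that $\delta|x_k|\le\zeta^{r_k}$ for $N\le2M'\zeta$.

Define
$$\ell_{k+1}=\begin{cases}J,&N\le2M\zeta,\\ J-1+\Phi(1+E-J),&M\zeta\le N\le2M'\zeta,\\ E,&N\ge M'\zeta.\end{cases}$$
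The formulas agree on the overlaps. Since $\Phi$ is convex and $0\le\Phi'\le1$, in the middle region $\mathcal L_{k+1}\ell_{k+1}$ is at least a convex combination of $\mathcal L_{k+1}E$ and $\mathcal L_{k+1}J$. For $N\le2M'\zeta$, both $\nu_{k+1}$ and $N_{k+1}$ are comparable to $\zeta$, so (10) follows there by homogeneity. The claim is proved.

**Step 4: the closed loop.** By (10),
$$\mathcal L\ell_l=\mathcal L_l\ell_l+\lceil x_{l+1}\rfloor^{q_l}\partial_l\ell_l\ge\nu_l^{d-1}N_l^{-d}\big(c-C|x_{l+1}|^{q_l}\nu_l^{1-r_l}\big).$$
Here $r_l\le1$, and $x_{l+1}$ is either a state coordinate or $u(x)$. So $\mathcal L\ell_l\ge0$ on $O\cap\{N_l>0\}$ for a small bounded neighborhood $O$ of the origin.

On this set $\ell_l$ is bounded above, and it differs from $\log N_l$ by a bounded amount. Stop the solution when it leaves $O$ or when $N_l$ reaches $1/j$. By Lemma 2.1, the second event comes first with probability $O(1/\log j)$. Letting $j\to\infty$ proves the first assertion.

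If the origin is stable in probability, solutions starting close to it stay in $O$ forever with positive probability. Those with $(x_{i-1},x_i)\ne0$ initially then fail to converge. ∎

## 5. Examples

**Example 5.1.** The second simulation example of [1] is
$$dx_1=\big(h_1\lceil x_2\rfloor^{5/3}-\lceil x_1\rfloor^{3/4}\big)dt+g_1\,dw,\qquad dx_2=h_2\lceil u\rfloor^{4/3}dt,$$
with $g_1=|x_1|\sin x_1$. Assumption 2.1 holds with $(r_1,r_2,r_3)=(4,\frac95,\frac35)$. By Theorem 3.1, one feedback achieves a given bound simultaneously for $g_1=\sigma|x_1|\sin x_1$, $g_1=\sigma x_1\exp(x_1^2)$ and $g_1=\sigma|x_1|^{1/2}$, for all $\sigma$. Condition (3) would require an exponent above $13/16$.

**Example 5.2.** Consider
$$dx_1=\lceil x_2\rfloor^{q_1}dt,\qquad dx_2=\lceil x_3\rfloor^2dt+\sigma|x_2|^{2/3}dw,\qquad dx_3=\lceil u\rfloor^2dt .$$
Here $s_2=3$, so (3) asks for $\gamma>5/6$ and fails for every $q_1$. By Theorem 4.1, the system is predefined-time stabilizable for $1\le q_1<4/3$, however large $\sigma$ is. For $q_1>4/3$, no continuous feedback stabilizes it, however small $\sigma$ is.

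## 6. Conclusion

For a power-integrator chain with one noise term $\sigma|x_i|^\gamma dw$, where $i\ge2$ and $\gamma\ge1/2$, the threshold for continuous stabilization is $\min\{q_{i-1}/2,\,1-1/(2s_i)\}$. In the first equation of a strict-feedback system, square-root vanishing of the noise is enough and its intensity need not be known. The controllers are built with partitions of unity and are not given in closed form. The critical value $\gamma=q_{i-1}/2$, noise driven by other coordinates, and several rough noise terms acting together remain open.

## 7. Appendix

In Propositions 7.1–7.3, Setting II is used with $1<m<2$.

**Proposition 7.1.** Let $W$ be a smooth gauge or an $\mathcal A$-gauge. There are $\Lambda\ge2$ and a function $R(W,y,\rho)$, $\rho>0$, depending on $W$ only through the constants in (5), such that $W^\rho:=R(W,y,\rho)$ has the following properties.

1. $W^\rho$ is smooth, respectively regular, on the whole space. It equals $W$ where $W\ge2\Lambda\rho$, and $\max\{W,\rho\}\le W^\rho\le W+C\rho$.
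2. $R_W\ge0$, $R_\rho\ge0$ and $R_W+R_\rho>0$. Also $R(tW,t^\lambda y,t\rho)=tR(W,y,\rho)$.
3. For an $\mathcal A$-gauge, $W^\rho$ satisfies (5) wherever $W$ does, with constants independent of $\rho$.

**Proof.** For a smooth gauge, take $R=\rho\Phi(W/\rho)$ and note that $\Phi-t\Phi'\ge0$.

For an $\mathcal A$-gauge, define $b$ on $[0,\infty)$ by
$$b''(\tau)=-\tau^{m-2}\exp(-\tau),\qquad b'(\infty)=0,\qquad b(0)>\lambda\sup_\tau\tau b'(\tau).$$
Since $1<m\le2$, the function $b$ is $C^1$, bounded and increasing, and $b'^2\le C|b''|$. With $t=W/\rho$ and $\tau=|y|\rho^{-\lambda}$, put
$$R=\rho\,G(t,\tau),\qquad G=\Phi(t)+A\,b(\tau)\chi(t/\Lambda)^2 .$$
We choose $A$ large and then $\Lambda$ large. In particular, $G_t\ge\frac12$ for $t\ge2$.

Property 1 is immediate, since $G$ does not depend on $t$ for $t\le\frac12$. Next,
$$R_\rho=(\Phi-t\Phi')+A(b-\lambda\tau b')\chi^2-2Ab\,(t/\Lambda)\chi\chi'\ge0 .$$
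The derivative $R_W=G_t$ vanishes only for $t\le\frac12$, where $R_\rho\ge1$. This proves property 2.

The first two bounds in (5) for $W^\rho$ follow from property 1 and the boundedness of $G_t$ and $G_\tau$. For the third, (5) gives $\tau\le Ct^\lambda$ and
$$\rho^{m\lambda-1}\mathcal AW^\rho\le-c\,G_t\,t^{1-m\lambda}+\tau^{2-m}\big(C|G_{tt}|t^{2-2\lambda}+C|G_{t\tau}|t^{1-\lambda}+G_{\tau\tau}\big). \tag{13}$$

For $t\le2$, we have $G_{t\tau}=0$, $G_{tt}=\Phi''$ and $\tau^{2-m}G_{\tau\tau}=-A\exp(-\tau)$, with $\tau$ bounded. So (13) is at most $-1$ for a large $A$ that does not depend on $\Lambda$.

For $t\ge2$, the bracket can be positive only when $\Lambda\le t\le2\Lambda$. There $G_{tt}=O(\Lambda^{-2})$, and
$$C|G_{t\tau}|t^{1-\lambda}\le Cb'\chi\Lambda^{-\lambda}\le A|b''|\chi^2+C\Lambda^{-2\lambda}=-G_{\tau\tau}+C\Lambda^{-2\lambda}.$$
The second term of (13) is thus at most $C\Lambda^{-m\lambda}$. For large $\Lambda$, half of the first term absorbs it. This proves property 3. ∎

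**Proposition 7.2.** Let $W(\xi)$ be a smooth gauge or an $\mathcal A$-gauge on $\mathbb R^k$. Let $\psi$ be smooth off the origin and of degree $r=r_{k+1}$ near it. Then there is a gauge $W^+(\xi,z)$ of the same kind on $\mathbb R^{k+1}$ with two properties.

1. Near each nonzero point of the graph $z=\psi(\xi)$, the difference $W^+-W$ is a smooth multiple of $(z-\psi)^4$.
2. Off the graph, $(z-\psi(\xi))\,\partial_zW^+>0$.

**Proof.** For $\xi\ne0$, put
$$\tilde W=W+\omega(\xi)\Theta,\qquad \Theta=\frac{t^4}{1+t^4},\qquad t=\frac{z-\psi(\xi)}{\|\xi\|^r},$$
and put $\tilde W(0,z)=0$. On compact subsets of $\{\xi\ne0\}$, the first two $\xi$-derivatives of $\Theta$ are bounded uniformly in $z$.

Take $\omega=\|\xi\|^p\sum_{j\ge0}\eta_j\chi_j$. Here $(\chi_j)$ is a locally finite partition of unity with compact supports, and $\chi_0=1$ near the origin. If the numbers $\eta_j>0$ are small enough, then $\omega\le W$ and, for an $\mathcal A$-gauge,
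$$|\partial_y(\omega\Theta)|\le W^{1-\lambda},\qquad |\mathcal A(\omega\Theta)|\le\tfrac c2W^{1-m\lambda},$$
with $c$ from (5). Indeed, the $j$th term can be made to use at most the fraction $2^{-j-1}$ of each bound, by homogeneity near the origin and by compactness elsewhere. Thus $W\le\tilde W\le2W$, and $\tilde W(\cdot,z)$ satisfies (5) uniformly in $z$ wherever $W$ does.

The function $s\mapsto\inf\{W(\xi):|\psi(\xi)|\ge s\}$ is nondecreasing, tends to infinity, and is at least $cs^{p/r}$ for small $s$. Hence there is an even, unbounded function $\rho(z)$, smooth with $\rho'>0$ for $z>0$ and equal to a multiple of $|z|^{p/r}$ near zero, such that
$$2\Lambda\rho(\psi(\xi))<W(\xi)\qquad(\xi\ne0). \tag{14}$$
Define $W^+=R(\tilde W,y,\rho(z))$, with $W^+=\tilde W$ at $z=0$. By Proposition 7.1 applied to $\tilde W(\cdot,z)$, this is a gauge of the required kind. Note that near points with $\xi=0\neq z$ it does not involve $\tilde W$, and near points with $z=0\neq\xi$ it equals $\tilde W$.

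By (14), $W^+=\tilde W$ near every nonzero point with $|z|\le|\psi(\xi)|$. This gives property 1, and property 2 at those points. Elsewhere $z$ and $z-\psi$ have the same sign. So has $\partial_zW^+=R_W\partial_z\tilde W+R_\rho\rho'(z)$, by property 2 of Proposition 7.1. ∎

The last two propositions use one kernel, the classical inverse-gamma law of Bessel hitting times. Let $Z$ have the gamma distribution with shape $a\in(0,1)$. For $y>0$, the variable $y^m/(m^2Z)$ has the density
$$\pi(y,s)=\frac{t^a\exp(-t)}{\Gamma(a)\,s},\qquad t=\frac{y^m}{m^2s},\qquad s>0 .$$
Differentiation gives
$$\pi_{yy}-\frac{ma-1}y\,\pi_y=\frac{m^2t(t-a-1)}{y^2}\,\pi=y^{m-2}\pi_s.$$
For $f=|\cdot|^\theta$ with $0<\theta<a$, or for $f=\log|\cdot|$, put
$$F(v,y)=\mathbb E\,f\big(v+\lceil y\rfloor^m/(m^2Z)\big).$$
Then $F(-v,-y)=F(v,y)$. Since $\pi$ is flat at $s=0$, the function $F$ is smooth for $y\neq0$, and integration by parts gives
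$$\mathcal AF=(ma-1)|y|^{-m}\,yF_y . \tag{15}$$

Both $F$ and $F_v$ are continuous at each point $(v_0,0)$ with $v_0\ne0$. To see this, split $f$ into a smooth part with bounded derivative and an integrable part supported in $(-|v_0|/2,|v_0|/2)$. Dominated convergence handles the first part. For the second, $\pi$ and $\pi_s$ tend to zero uniformly on $s\ge|v_0|/4$ as $y\to0$.

**Proposition 7.3.** Let $1<m<2$. For every small $\theta>0$ there is a positive definite function $B(v,y)$, regular off the origin, such that

1. $B(t^mv,ty)=t^{m\theta/2}B(v,y)$ for $t>0$;
2. $\mathcal AB\le-c$ on the unit sphere;
3. $vB_y(v,0\pm)>0$ for $v\ne0$.

**Proof.** Take $a=1/m>\frac12$ and $f=|\cdot|^\theta$. By (15), $\mathcal AF=0$, that is, $F_{yy}=-\operatorname{sign}(y)|y|^{m-2}F_v$. Since $m>1$, integration in $y$ shows that $F$ is regular off the origin.

As $y\downarrow0$, the ratio $\pi(y,s)/y$ increases to $cs^{-1-a}$. Hence
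$$\lim_{y\downarrow0}\frac{F(1,\pm y)-1}y=c\int_0^\infty\big(|1\pm s|^\theta-1\big)s^{-1-a}ds .$$
With the plus sign, the integral is positive. With the minus sign, the integral divided by $\theta$ tends to (6) as $\theta\to0$, and (6) is negative. So $F$ has property 3 for small $\theta$.

Next,
$$\mathcal AF^{1/2}=-\tfrac14|y|^{2-m}F^{-3/2}F_y^2\le0 .$$
On the unit sphere, this is bounded away from zero outside any neighborhood of the compact set $\Sigma=\{y=0\}\cup\{F_y=0\}$. If $y\neq0$ and $vy\ge0$, then $yF_y>0$. Thus $\Sigma\subset\{v\ne0,\ vy\le0\}$.

The function $Q=-|y|^m|v|^{\theta/2-1}$ satisfies
$$\mathcal AQ=-m(m-1)|v|^{\theta/2-1}+(1-\theta/2)\operatorname{sign}(vy)|y|^m|v|^{\theta/2-2},$$
which is at most $-c$ near $\Sigma$. Let $\chi_0$ be a smooth cutoff of degree zero that equals $1$ near $\Sigma$ and vanishes near $\{v=0\}$. For small $\eta>0$, the function $B=F^{1/2}+\eta\chi_0Q$ is positive definite and has properties 1 and 2. Property 3 is preserved, because $Q_y=0$ on $\{y=0\}$. ∎

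**Proposition 7.4.** Let $m>2$, $0<\varepsilon<1$, $a=(1+\varepsilon)/m<\frac12$ and $f=\log|\cdot|$. Then $F$ is regular and $C^1$ off the origin, $F(t^mv,ty)=F(v,y)+m\log t$, and
$$c\Big(\frac{|y|^m}{|v|+|y|^m}\Big)^a\le yF_y\le C\Big(\frac{|y|^m}{|v|+|y|^m}\Big)^a .$$

**Proof.** The scaling relation is immediate, and it gives $yF_y=m$ on $\{v=0\}$. By symmetry, scaling and continuity, it remains to treat $v=\pm1$ with $y>0$ bounded. Put $\tau=y^m/m^2$. Then $F=\mathbb E\log|\tau\pm Z|-\mathbb E\log Z$, so
$$yF_y=\frac{m\tau^a}{\Gamma(a)}\,I_\pm(\tau),\qquad I_\pm(\tau)=\mathrm{p.v.}\!\int_0^\infty\frac{s^{a-1}\exp(-\tau s)}{1\pm s}\,ds .$$
Clearly $I_+$ is continuous and positive on $[0,\infty)$. Since $\mathrm{p.v.}\int_0^\infty s^{-1/2}(1-s)^{-1}ds=0$, we also have
$$I_-(\tau)=\int_0^\infty s^{-1/2}\,\frac{k(s)-k(1)}{1-s}\,ds,\qquad k(s)=s^{a-1/2}\exp(-\tau s).$$
As $a<\frac12$, the function $k$ is strictly decreasing for every $\tau\ge0$. So $I_-$ is positive on $[0,\infty)$, and it is continuous there by dominated convergence. This proves the two-sided bound.

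In particular, $F_y=O(|y|^\varepsilon)$ locally off the origin. Then (15) gives $F_{yy}=O(|y|^{\varepsilon-1})$, so $F$ is regular and $C^1$. ∎
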